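# Solving Stable Systems of Mixed Variational Inequalities in Hilbert Spaces without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ mixed variational inequalities in Hilbert spaces, coupled by an $L$-Lipschitz continuous mapping. Our only other assumption is stability: whichever continuous convex function is added to each inequality, the solution exists, is unique, and is a $1/\nu$-Lipschitz function of the right-hand side. This covers all uniform block $P$-functions and does not imply monotonicity. Let $\kappa=\max\{1,L/\nu\}$. For fixed $m$, we give an algorithm that reduces the error by a factor $\varepsilon$ with $O(\kappa\log^{m+1}(2\kappa)\log(2\kappa/\varepsilon))$ evaluations of the mapping and the resolvents, independently of the dimension. For deterministic methods this is optimal up to logarithmic factors in $\kappa$. We also obtain a dimension-free bound for block $P_0$-systems on bounded domains.

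*Keywords:* System of mixed variational inequalities, block $P$-function, resolvent method with errors, oracle complexity

*2020 Mathematics Subject Classification:* 49J40, 47J25, 90C33, 90C60

## 1. Introduction and Preliminaries

Equilibrium problems with several agents lead to systems of variational inequalities, one for each agent. Two questions arise for such a system: when is it well posed, and when can its solution be computed by evaluating the mappings and the resolvents?

Following Verma [18], Kim and Kim [8] answered both questions for a system of two inequalities whose parameters make a certain composite mapping contractive. In finite dimensions, existence and uniqueness are known far beyond contraction and monotonicity. The uniform $P$-property of Moré [10] and its block version suffice (see [13], [5, Section 3.5] and, for recent work, [2]).

Convergence theory has not kept up with these existence results. The optimal complexity $O(\kappa\log(1/\varepsilon))$ is known under strong monotonicity [11], [12], and recent methods that exploit the block structure also assume monotonicity [9]. Best-response methods use a dominance condition on the coupling [16], and the $P$-property alone does not make them converge [14]. The ellipsoid method of [1] needs the Minty condition. Newton-type and regularization methods for $P$- and $P_0$-functions [4], [5] use derivatives and a finite-dimensional setting. To our knowledge, no dimension-free complexity bound was available under the block $P$-property alone.

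In this paper, we show that for a fixed number of inequalities, stability by itself gives the complexity of the strongly monotone case, up to logarithmic factors. Theorem 2.1 identifies stability with a block $P$-condition. Theorem 3.6, the main result, solves every Lipschitz system satisfying this condition, and Theorem 3.8 gives the lower bound for deterministic methods. The logarithmic factor grows exponentially with the number of inequalities, so the result is meant for a few unknowns of large or infinite dimension.

As in [8], each inequality has its own step size. We choose these step sizes anew at each iteration, so that the residuals of the inequalities are brought to a common level. Stability forces this level to fall, and it also allows the step sizes to be found by bisection. Three known ideas are used: the proximal point step [15]; the fact that a $P$-matrix maps some positive vector to a positive vector [7], of which our choice of steps is a nonlinear analogue; and nested bisection with graded tolerances, as used for contractions in [6], [17].

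Let $H_1,\dots,H_m$ be real Hilbert spaces, with inner products $\langle\cdot,\cdot\rangle$ and norms $|\cdot|$. We give $H=H_1\times\dots\times H_m$ the norm $\|x\|=\max_i|x_i|$. Let $\varphi_i:H_i\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, let $X=\prod_i\overline{\operatorname{dom}\varphi_i}$, and let $F=(F_1,\dots,F_m):X\to H$. The problem is to find $x^*\in X$ such that

$$\langle F_i(x^*),z-x_i^*\rangle\ge\varphi_i(x_i^*)-\varphi_i(z),\qquad\forall z\in H_i,\quad i=1,\dots,m.\tag{1}$$

Put $M(x)=\prod_i\big(F_i(x)+\partial\varphi_i(x_i)\big)$ for $x\in X$, and $M(x)=\emptyset$ otherwise. Then (1) reads $0\in M(x^*)$. The *residual* of $x$ is $\operatorname{res}(x)=\inf\{\|v\|:v\in M(x)\}$, and the infimum is attained when it is finite.

The problem (1) contains the following problems.

(I) Let $m=2$, $H_1=H_2$, $\varphi_1=\rho\varphi$ and $\varphi_2=\gamma\varphi$, where $\rho,\gamma>0$, and let

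$$F_1(x,y)=x-y+\rho(A+S)y,\qquad F_2(x,y)=y-x+\gamma(B+T)x.\tag{2}$$

This is the system of Kim and Kim, in the form given in [8, Lemma 1.5].

(II) If the $\varphi_i$ are indicator functions, (1) is a variational inequality over a product of closed convex sets [13]. It includes the Nash equilibrium problem for a smooth convex game with $m$ players.

(III) If $m=1$, (1) is the classical mixed variational inequality.

We now collect the definitions and lemmas that will be needed.

**Definition 1.1.** The mapping $F$ is *$L$-Lipschitz continuous* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in X$. This is assumed throughout, with $L>0$.

**Definition 1.2.** Let $\nu\ge0$. The system (1) has *property $(P_\nu)$* if, whenever $u\in M(x)$, $v\in M(y)$ and $x\ne y$, there is an index $i$ such that

$$x_i\ne y_i\quad\text{and}\quad\langle u_i-v_i,x_i-y_i\rangle\ge\nu\,|x_i-y_i|\,\|x-y\|.\tag{3}$$

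The property persists when $\nu$ is decreased. For $\nu>0$ we therefore assume $\nu\le L$ and put $\kappa=L/\nu$.

Subdifferentials are monotone. Hence $(P_\nu)$ holds for every choice of the $\varphi_i$ if $F$ is a *uniform block $P$-function*, that is, if

$$\max_i\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge\nu\|x-y\|^2,\qquad\forall x,y\in X.$$

Strongly monotone mappings are of this kind, but so are many others.

**Example 1.3.** (a) On $\mathbb R^3$, let $F_i(x)=x_i+3x_{i-1}$, with cyclic indices. The principal minors of this matrix are $1$ and $28$, so $F$ is a uniform $P$-function. It has two eigenvalues with real part $-1/2$. Thus it is not monotone for any inner product, and the projection and extragradient methods with a small common step diverge from almost every starting point.

(b) Let $g:\mathbb R^m\to\mathbb R^m$ be any $l$-Lipschitz uniform $P$-function. Let $b_i\in H_i$ be unit vectors, and let $S_i:H_i\to H_i$ be Lipschitz and $k$-strongly monotone. Then

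$$F_i(x)=S_i(x_i)+g_i\big(\langle b_1,x_1\rangle,\dots,\langle b_m,x_m\rangle\big)b_i$$

is a uniform block $P$-function. Indeed, put $d=x-y$. If $\max_i|\langle b_i,d_i\rangle|\le k\|d\|/(2l)$, take the largest block of $d$. Otherwise take the index supplied by $g$.

**Lemma 1.4** ([3]). *For $w>0$, the resolvent $J_i^w=(I+w\partial\varphi_i)^{-1}$ is a nonexpansive mapping of $H_i$ into $\operatorname{dom}\varphi_i$. Moreover, $y=J_i^w(z)$ if and only if $(z-y)/w\in\partial\varphi_i(y)$.*

**Lemma 1.5.** *Let $u\in M(x)$, $v\in M(y)$ and $I\subset\{1,\dots,m\}$. Let $y'$ agree with $y$ on $I$ and with $x$ elsewhere. Then there is $v'\in M(y')$ with $|v_i'-v_i|\le L\|y'-y\|$ for all $i\in I$.*

**Proof.** Take $v_i'=v_i+F_i(y')-F_i(y)$ for $i\in I$, and $v_i'=u_i+F_i(y')-F_i(x)$ otherwise. □

**Lemma 1.6.** *Assume $(P_\nu)$ with $0<\nu\le L$. Let $u\in M(x)$, $v\in M(y)$ and $a,b\ge0$. Suppose that every index $i$ satisfies*

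$$|x_i-y_i|\le a\quad\text{or}\quad\langle u_i-v_i,x_i-y_i\rangle\le b\,|x_i-y_i|.$$

*Then $\nu\|x-y\|\le La+b$.*

**Proof.** This is clear if $\|x-y\|\le a$. Otherwise apply Lemma 1.5 with $I=\{i:|x_i-y_i|>a\}$. Then $\|x-y'\|=\|x-y\|$ and $\|y'-y\|\le a$. Property $(P_\nu)$ for $x$ and $y'$ gives $i\in I$ with

$$\nu|x_i-y_i|\,\|x-y\|\le\langle u_i-v_i',x_i-y_i\rangle\le(b+La)|x_i-y_i|.\qquad\square$$

## 2. Existence and Uniqueness

We first show that $(P_\nu)$ is exactly the stability assumption in the abstract, with the same constant. The sufficiency part is a Hilbert space version of the classical theorem for uniform $P$-functions [5], [10].

**Theorem 2.1.** *For $\nu>0$, the following statements are equivalent.*

(a) *The system (1) has property $(P_\nu)$.*

(b) *For all continuous convex functions $\psi_i:H_i\to\mathbb R$ and every $c\in H$, the inclusion*

$$c\in M(x)+\prod_i\partial\psi_i(x_i)$$

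*has a unique solution $x(c)$, and $\nu\|x(c)-x(c')\|\le\|c-c'\|$ for all $c,c'\in H$.*

*In this case (1) has a unique solution $x^*$, and*

$$\|x-x^*\|\le\operatorname{res}(x)/\nu,\qquad\forall x\in X.\tag{4}$$

**Proof.** Assume (a). For $t\ge0$, put $N_t(x)=M(x)+\prod_i\partial\psi_i(x_i)+tx$. The added terms are monotone in each block, so $N_t$ satisfies (3). By the Cauchy–Schwarz inequality, $N_t^{-1}$ is single-valued and $1/\nu$-Lipschitz on its domain. It remains to prove that $N_0$ is onto.

For $t=2L$, the inclusion $c\in N_t(x)$ is equivalent to

$$x_i=\big(I+t^{-1}\partial(\varphi_i+\psi_i)\big)^{-1}\big((c_i-F_i(x))/t\big),\qquad i=1,\dots,m.$$

The right-hand side is a contraction of $X$, so $N_{2L}$ is onto. Now suppose that $N_t$ is onto, $t'\ge0$ and $0\le t-t'\le\nu/2$. Then $c\in N_{t'}(x)$ means $x=N_t^{-1}(c+(t-t')x)$, a fixed point equation for a contraction of $H$. So $N_{t'}$ is onto. Finitely many such steps reach $t=0$. This proves (b), and (4) is the case $\psi_i=0$.

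Conversely, suppose that (3) fails for every index, for some $u\in M(x)$, $v\in M(y)$ with $d=y-x\ne0$. Then there is $\nu'\in(0,\nu)$ such that $\langle v_i-u_i,d_i\rangle\le\nu'|d_i|\|d\|$ for all $i$. Put $c_i=\nu'\|d\|d_i/|d_i|$ if $d_i\ne0$, and $c_i=0$ otherwise. The vectors $f_i=-u_i$ and $g_i=c_i-v_i$ satisfy $\langle g_i-f_i,d_i\rangle\ge0$. Consequently

$$\psi_i(z)=\max\{\langle f_i,z-x_i\rangle,\ \langle f_i,d_i\rangle+\langle g_i,z-y_i\rangle\}$$

has $f_i\in\partial\psi_i(x_i)$ and $g_i\in\partial\psi_i(y_i)$. For these $\psi_i$, the points $x$ and $y$ solve the inclusion in (b) with right-hand sides $0$ and $c$. Since $\|c\|<\nu\|x-y\|$, (b) fails. □

For the special case (I), this gives the following result.

**Theorem 2.2.** *In (2), let $A,B,S,T$ be Lipschitz continuous. Suppose that $I-\rho(A+S)$ and $I-\gamma(B+T)$ have Lipschitz constants $\theta_1,\theta_2<1$. Then the system has property $(P_\nu)$ with $\nu=1-\max\{\theta_1,\theta_2\}$, and hence a unique solution.*

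**Proof.** Let $d$ be the difference of two points, and choose $i$ with $|d_i|=\|d\|$. The inner product in (3) is then at least $(1-\theta_i)\|d\|^2$. □

**Remark 2.3.** The conditions on $\rho$ and $\gamma$ in [8, Theorem 2.1] are imposed to obtain $\theta_1,\theta_2<1$. That theorem is therefore contained in Theorem 2.2. Below we use only $(P_\nu)$.

## 3. Algorithms and Convergence

Assume $(P_\nu)$ with $\nu>0$. Dividing $F$ and the $\varphi_i$ by $L$, we arrange that $L=1$ and $\nu=1/\kappa$. This normalization is in force through the proof of Theorem 3.6. We use the constants

$$\alpha=\frac1{12\kappa},\qquad \ell=\lceil\log_2(400\kappa^3)\rceil,\qquad\Lambda=2^\ell,\qquad\beta=\Lambda^{-m-2},$$

and the tolerances $\delta_k=\Lambda^{k-m-1}$ for $k=0,\dots,m$.

One iteration starts from a point $x$ and a number $r>0$ with $\operatorname{res}(x)\le r$. It aims at the level

$$\tau=(1-2\alpha)r,$$

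and it searches for a vector of step sizes in $W=[\alpha,\frac12]^m$.

**Algorithm 3.1** (one iteration). *For $k=0,\dots,m$, the procedure $\mathcal B_k$ receives $w_{k+1},\dots,w_m$. It returns a full vector $w\in W$, a point $\tilde y$, and numbers $\tilde p_1,\dots,\tilde p_m$.*

*Procedure $\mathcal B_0$. Put $y^0=x$ and $N=(m+2)\ell$, and compute*

$$y_i^{j+1}=J_i^{w_i}\big(x_i-w_i(F_i(y^j)+e_i^j)\big),\qquad i=1,\dots,m,\quad j=0,\dots,N-1,\tag{5}$$

*where the $e^j$ are arbitrary errors with $\|e^j\|\le\beta r$. Return $w$, $\tilde y=y^N$ and $\tilde p_i=|\tilde y_i-x_i|/w_i$.*

*Procedure $\mathcal B_k$, for $k\ge1$.*

1. *Call $\mathcal B_{k-1}$ with $w_k=\alpha$. If $\tilde p_k\le\tau$, return its output.*
2. *Call $\mathcal B_{k-1}$ with $w_k=\frac12$. If $\tilde p_k\ge\tau$, return its output.*
3. *Otherwise bisect the interval $[\alpha,\frac12]$, calling $\mathcal B_{k-1}$ with $w_k$ equal to the midpoint. The midpoint replaces the lower end if $\tilde p_k>\tau$, and the upper end otherwise. When the length is at most $\delta_{k-1}$, return the output stored for the upper end.*

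*The result of the iteration is the point $\tilde y$ returned by $\mathcal B_m$.*

**Algorithm 3.2.** *Given $z\in X$, put $x_i^0=J_i^1(z_i-F_i(z))$ and $r_0=2\|z-x^0\|$. If $r_0=0$, stop. Otherwise, for $n\ge0$, let $x^{n+1}$ be the result of Algorithm 3.1 for $(x,r)=(x^n,r_n)$, and put $r_{n+1}=(1-\alpha)r_n$.*

To analyse one iteration, fix $v\in M(x)$ with $\|v\|\le r$. For $w\in W$, the mapping

$$y\mapsto\big(J_i^{w_i}(x_i-w_iF_i(y))\big)_{i=1}^m$$

is a contraction of $X$ with constant $1/2$. Let $y(w)$ be its fixed point, and put

$$u_i(w)=\frac{x_i-y_i(w)}{w_i},\qquad p_i(w)=|u_i(w)|.$$

By Lemma 1.4, $u(w)\in M(y(w))$ and $x_i=J_i^{w_i}(x_i-w_iF_i(x)+w_iv_i)$. Nonexpansiveness gives $|y_i(w)-x_i|\le w_i(\|y(w)-x\|+r)$. Since $w_i\le1/2$, it follows that

$$\|y(w)-x\|\le r,\qquad p_i(w)\le2r.\tag{6}$$

We say that $w$ is *$\delta$-balanced at $i$* if both of the following hold:

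$$p_i(w)\le\tau+\delta r\ \text{ unless }w_i=\tfrac12,\qquad p_i(w)\ge\tau-\delta r\ \text{ unless }w_i=\alpha.\tag{7}$$

The first lemma shows that the first exception in (7) is never needed when all indices are balanced. Thus balanced step sizes bring every residual below $r$ at once.

**Lemma 3.3.** *If $\delta\le\alpha$ and $w$ is $\delta$-balanced at every index, then $\max_ip_i(w)\le\tau+\delta r$.*

**Proof.** Put $d=y(w)-x$, so that $d_i=-w_iu_i(w)$. If $w_i=\alpha$, then $|d_i|\le2\alpha r$ by (6). If $w_i>\alpha$, then $p_i(w)\ge(1-3\alpha)r$ by (7), and so

$$\langle u_i(w)-v_i,d_i\rangle=-p_i(w)|d_i|-\langle v_i,d_i\rangle\le3\alpha r|d_i|.$$

Lemma 1.6 gives $\|d\|\le5\alpha\kappa r=5r/12$.

Suppose that $p_k(w)>\tau+\delta r$ for some $k$. Then $w_k=1/2$ by (7). As $\alpha\le1/12$, we get $|d_k|=p_k(w)/2>\tau/2\ge5r/12$, a contradiction. □

The second lemma is what makes bisection work.

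**Lemma 3.4.** *Let $w,w'\in W$ and $\delta>0$. Suppose that for each $i$, either $|w_i-w_i'|\le\delta$, or both vectors are $\delta$-balanced at $i$. Then every index $k$ with $|w_k-w_k'|\le\delta$ satisfies*

$$|p_k(w)-p_k(w')|\le312\kappa^3\delta r.$$

**Proof.** Write $u,p$ for the values at $w$ and $u',p'$ for those at $w'$. Put $d=y(w)-y(w')$, so that $d_i=w_i'u_i'-w_iu_i$. We claim that

$$\langle u_i-u_i',d_i\rangle\le24\kappa\delta r\,|d_i|\qquad\text{for all }i.\tag{8}$$

First let $|w_i-w_i'|\le\delta$. The identity

$$u_i-u_i'=-\frac{d_i+(w_i-w_i')u_i'}{w_i}\tag{9}$$

and (6) bound the left-hand side of (8) by $2\delta r|d_i|/\alpha$, as required.

In the remaining case, both vectors are $\delta$-balanced at $i$, and by symmetry we may assume $w_i>w_i'$. Then $w_i\ne\alpha$ and $w_i'\ne1/2$, so (7) gives $p_i'-p_i\le2\delta r$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\langle u_i-u_i',d_i\rangle&=(w_i+w_i')\langle u_i,u_i'\rangle-w_ip_i^2-w_i'p_i'^2\\&\le(p_i'-p_i)(w_ip_i-w_i'p_i').\end{aligned}$$

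If $p_i'<p_i$, the last product is negative. Otherwise it is at most $2\delta r|d_i|$, because

$$|w_ip_i-w_i'p_i'|=\big||w_iu_i|-|w_i'u_i'|\big|\le|d_i|.$$

This proves (8).

Lemma 1.6 with $a=0$ now gives $\|d\|\le24\kappa^2\delta r$. By (9) and (6),

$$|u_k-u_k'|\le12\kappa(24\kappa^2+2)\delta r\le312\kappa^3\delta r.\qquad\square$$

**Lemma 3.5.** *For $0\le k\le m$, the vector $w$ returned by $\mathcal B_k$ is $\delta_k$-balanced at every $i\le k$. The other outputs satisfy*

$$|\tilde p_i-p_i(w)|\le\delta_0r\quad(1\le i\le m),\qquad\operatorname{res}(\tilde y)\le\max_ip_i(w)+\delta_0r.\tag{10}$$

**Proof.** Every output originates in a call of $\mathcal B_0$, so it suffices to prove (10) for that procedure. By (5) and (6),

$$\|y^j-y(w)\|\le(2^{-j}+\beta)r.$$

Since $2^{-N}=\beta$, we obtain $|\tilde p_i-p_i(w)|\le2\beta r/\alpha=24\kappa\beta r$ and $\|y^N-y^{N-1}\|\le5\beta r$. By Lemma 1.4, the vector with components

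$$\frac{x_i-y_i^N}{w_i}+F_i(y^N)-F_i(y^{N-1})-e_i^{N-1}\tag{11}$$

belongs to $M(y^N)$. Its norm is at most $\max_ip_i(w)+30\kappa\beta r$. As $30\kappa\beta\le\Lambda\beta=\delta_0$, (10) follows.

We prove the first assertion by induction on $k$. It is empty for $k=0$. For $k\ge1$, each output of $\mathcal B_{k-1}$ is $\delta_{k-1}$-balanced at all $i<k$, so only the index $k$ needs attention. If $\mathcal B_k$ stops in step 1 or step 2, then (7) at $k$ follows from (10).

If it stops in step 3, let $w$ and $w'$ be the outputs stored for the upper and lower ends. By (10),

$$p_k(w)\le\tau+\delta_0r,\qquad p_k(w')\ge\tau-\delta_0r.$$

The two vectors agree at $i>k$, differ by at most $\delta_{k-1}$ at $k$, and are $\delta_{k-1}$-balanced at $i<k$. Lemma 3.4 therefore yields

$$p_k(w)\ge\tau-(\delta_0+312\kappa^3\delta_{k-1})r\ge\tau-\Lambda\delta_{k-1}r=\tau-\delta_kr.$$

So $w$ is $\delta_k$-balanced at $k$. □

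We can now prove the main result. Put

$$Q(m,\kappa)=(m+2)!\,(11+3\log_2\kappa)^{m+1}.$$

**Theorem 3.6.** *Let $F$ be $L$-Lipschitz continuous, let (1) have property $(P_\nu)$ with $0<\nu\le L$, and put $\kappa=L/\nu$. Apply Algorithm 3.2 to the normalized system. Then, for all errors allowed in (5),*

$$\operatorname{res}(x^n)\le r_n,\qquad\|x^n-x^*\|\le6\kappa\Big(1-\frac1{12\kappa}\Big)^n\|z-x^*\|.\tag{12}$$

*Each iteration uses at most $Q(m,\kappa)$ evaluations of $F$ and of the resolvents of each $\varphi_i$. In particular, for $0<\varepsilon<1$, a point within distance $\varepsilon\|z-x^*\|$ of $x^*$ is found with at most*

$$1+\big\lceil12\kappa\ln(6\kappa/\varepsilon)\big\rceil\,Q(m,\kappa)\tag{13}$$

*evaluations of each kind.*

**Proof.** By Lemma 1.4, $z-x^0+F(x^0)-F(z)\in M(x^0)$. Hence $\operatorname{res}(x^0)\le r_0$, and $x^0=x^*$ if $r_0=0$.

Suppose that $\operatorname{res}(x^n)\le r_n$. By Lemma 3.5, the vector returned by $\mathcal B_m$ is $\delta_m$-balanced at every index. Since $\delta_0\le\delta_m=1/\Lambda\le\alpha/2$, Lemma 3.3 and (10) give

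$$\operatorname{res}(x^{n+1})\le(1-2\alpha+\delta_m+\delta_0)r_n\le(1-\alpha)r_n=r_{n+1}.$$

Next, $x_i^*=J_i^1(x_i^*-F_i(x^*))$, so $\|x^0-x^*\|\le2\|z-x^*\|$ and $r_0\le6\|z-x^*\|$. Together with (4), this proves (12).

It remains to count the evaluations. Since $\delta_{k-1}=2^{-(m+2-k)\ell}$, step 3 of $\mathcal B_k$ needs at most $(m+2-k)\ell-1$ bisections. Thus $\mathcal B_k$ calls $\mathcal B_{k-1}$ at most $(m+2-k)(\ell+1)$ times. Each call of $\mathcal B_0$ costs $(m+2)\ell$ evaluations of each kind. The product of these numbers is at most $(m+2)!(\ell+1)^{m+1}\le Q(m,\kappa)$. The bound (13) now follows from (12). □

Taking $m=2$, we obtain a method for the system of Kim and Kim that needs no contraction condition.

**Theorem 3.7.** *In (2), let $A,B,S,T$ be Lipschitz continuous and let $\rho,\gamma>0$ be arbitrary. If the system has the stability property (b) of Theorem 2.1, then Algorithm 3.2 converges strongly to its solution. It reduces the error by a factor $\varepsilon\in(0,1)$ with $O(\kappa\log^3(2\kappa)\log(2\kappa/\varepsilon))$ evaluations of $A,B,S,T$ and of resolvents of $\varphi$.*

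The power of $\kappa$ in (13) cannot be lowered. The following argument is the standard one going back to Nemirovski [11], and we include it to fit our setting.

**Theorem 3.8.** *Let $m\ge1$, $\kappa\ge4$, $0<\varepsilon<1$, $H_i=\ell^2$ and $\varphi_i=0$. Suppose that a deterministic method uses at most $N$ evaluations of $F$ and returns a point within $\varepsilon\|x^*\|$ of $x^*$, for every $2$-Lipschitz system with property $(P_{2/\kappa})$. Then*

$$N\ge\frac\kappa4\ln\frac1\varepsilon-1.$$

**Proof.** Put $q=1-2/\kappa$. For an orthonormal sequence $(f_j)_{j\ge0}$ in $H_1$, define

$$F_1(x)=x_1-q\sum_{j\ge0}\langle x_1,f_j\rangle f_{j+1}-f_0,\qquad F_i(x)=x_i\quad(i\ge2).$$

This system is $2$-Lipschitz and has property $(P_{1-q})$. Its solution is given by $x_1^*=\sum_jq^jf_j$ and $x_i^*=0$ for $i\ge2$.

Let $z^0,\dots,z^{N-1}$ be the queries and $z^N$ the output. Fix $f_0$. After $z^k$ is announced, choose $f_{k+1}$ orthogonal to $f_0,\dots,f_k$ and to $z_1^0,\dots,z_1^k$. After the output, choose all remaining $f_j$ orthogonal to $z_1^0,\dots,z_1^N$. Then $F(z^k)$ depends only on $f_0,\dots,f_{k+1}$, so the answers are consistent.

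Since $z_1^N\perp f_j$ for $j>N$, we have $\|z^N-x^*\|\ge q^{N+1}\|x^*\|$. Finally, $\ln(1/q)\le4/\kappa$. □

Theorem 3.6 also gives a bound in the degenerate case $\nu=0$. We use Tikhonov regularization, which was studied for $P_0$-functions in [4].

**Theorem 3.9.** *Let $F$ be $L$-Lipschitz continuous, let (1) have property $(P_0)$, and let $X$ have diameter at most $R$. For $0<\varepsilon\le LR$, put $K=(4LR/\varepsilon)^m$. Then a point $x$ with $\operatorname{res}(x)\le\varepsilon$ can be found with at most*

$$1+\big\lceil12K\ln(4LR/\varepsilon)\big\rceil\,Q(m,K)$$

*evaluations of $F$ and of the resolvents of each $\varphi_i$.*

**Proof.** Fix $z\in X$, and put $q=\varepsilon/(4LR)$ and $\lambda=2Lq$. Replace $\varphi_i$ by $\varphi_i+\frac\lambda2|\cdot-z_i|^2$. A resolvent of the new function costs one resolvent of $\varphi_i$. We claim that the new system has property $(P_\nu)$ with $\nu=Lq^m$.

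Let $u\in M(x)$, $v\in M(y)$ and $d=y-x\ne0$, where $M$ refers to the original system. The $m+1$ sets

$$I_j=\{i:|d_i|\ge q^j\|d\|\},\qquad j=0,\dots,m,$$

are nonempty and nested. Hence $I_j=I_{j+1}$ for some $j\le m-1$. Apply Lemma 1.5 with $I=I_j$, so that $\|y'-y\|\le q^{j+1}\|d\|$. Property $(P_0)$ gives $i\in I_j$ with $\langle v_i'-u_i,d_i\rangle\ge0$. Therefore

$$\langle v_i-u_i+\lambda d_i,d_i\rangle\ge(\lambda q^j-Lq^{j+1})\|d\|\,|d_i|\ge Lq^m\|d\|\,|d_i|,$$

which proves the claim.

Now apply Theorem 3.6 to the new system, with $\kappa=K$. In the original scale, the initial bound on its residual is at most $2LR$. After $\lceil12K\ln(4LR/\varepsilon)\rceil$ iterations this residual is at most $\varepsilon/2$. Removing the regularization changes it by at most $\lambda R=\varepsilon/2$. □

**Remark 3.10.** If $F$ is evaluated exactly, $\nu$ need not be known. Start with the guess $\kappa=1$, and after each iteration test whether the vector (11) has norm at most $(1-\alpha)r$. If it does not, double the guess and repeat the iteration. The test succeeds once the guess reaches the true value, so the bound (13) keeps its order for fixed $m$.

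**Remark 3.11.** The errors in (5) must be small relative to $r_n$, which is more restrictive than the error conditions in [8]. Theorem 3.8 does not account for the factor $Q(m,\kappa)$, and for $m=1$ that factor is unnecessary [12]. We do not claim that the exponent $m$ in Theorem 3.9 is optimal for $m\ge2$.
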